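\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=\textbf{\alph*.}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ms}{\mu^\star}
\newcommand{\ps}{\pi^\star}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\risk}[1]{\mathcal{R}[#1]}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ACC}{\texttt{DR+ACC}}
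\newcommand{\BAC}{\texttt{DR+BAC}}
\newcommand{\oreg}{\hat\theta_{\texttt{OR}}}
\newcommand{\ipw}{\hat\theta_{\texttt{IPW}}}
\newcommand{\dr}{\hat\theta_{\texttt{DR}}}
\newcommand{\acc}{\hat\theta_{\texttt{ACC}}}
\newcommand{\bal}{\hat\theta_{\texttt{B}}}
\newcommand{\bac}{\hat\theta_{\texttt{BAC}}}
\newcommand{\bacp}{\hat\theta^{+}_{\texttt{BAC}}}

\title{\textbf{Sharp safety for double robustness:\\ estimation governed by the better of two wrong models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When both nuisance models are wrong, a doubly robust estimator can be much less accurate than outcome regression or inverse probability weighting. Testa, Chiaromonte and Roeder showed that clipping preserves efficiency and keeps the error below that of the \emph{worse} of these two estimators, up to a slack of about $n^{-1/4}$. We construct an efficient estimator whose error is governed by the \emph{better} nuisance model. For arbitrary black-box nuisances and a square-integrable outcome, its root mean squared error is at most the smallest of three terms, plus a remainder that is $n^{-1/2}$ up to logarithms under strong overlap. The terms are the standard bias bounds of outcome regression, weighting and doubly robust estimation, multiplied by $\kappa$, $K$ and $K$. Here $\kappa=(\Gamma-1)/(2\sqrt\Gamma)$, $K=(\Gamma+1)/(2\sqrt\Gamma)$, and $\Gamma$ is the unknown ratio of the largest to the smallest propensity score. No estimator can improve any of the three constants. A second clipping step restores the earlier pointwise guarantee with a data-driven slack of order $\min\{n^{-1/4},n^{-1/2}/D\}$, where $D$ is the gap between the regression and weighting estimates. This order is optimal for every vanishing gap.
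\end{abstract}

\section{Introduction}

An analyst who estimates a mean from incomplete data usually fits two models, one for the outcome and one for the probability of observing it. The first yields the outcome regression (\texttt{OR}) estimator and the second the inverse probability weighting (\texttt{IPW}) estimator. The doubly robust (\texttt{DR}) estimator combines them. It is consistent if either model is right and efficient if both are \citep{robins1994}.

Often neither model is right, and then the combination can be worse than its parts \citep{kang2007}. \citet{testa2025} call this \emph{double fragility}. Their remedy, adaptive correction clipping (\ACC), confines the estimate to a slightly enlarged interval between \texttt{OR} and \texttt{IPW}. They prove that it retains efficiency and is \emph{safe}: its error exceeds the larger of the \texttt{OR} and \texttt{IPW} errors by at most a slack term.

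This guarantee says little when one model is nearly right and the other is badly wrong, because the bad model alone sets the bound. In this paper we show that the good model can set the bound instead, without our knowing which one it is. We call the method \emph{balance-anchored clipping} (\BAC), and we determine the best possible constants in a guarantee of this kind. We also determine how much slack the original pointwise guarantee requires.

\subsection{A preview of the results}

Let $\ts=\E[Y]$ be the target. Let $\ms$ and $\ps$ be the regression function and the propensity score, with externally fitted versions $\hat\mu$ and $\hat\pi$. We measure their errors as \citet{testa2025} do, by
\begin{equation}\label{eq:ab}
a=\norm{\hat\mu-\ms},\qquad b=\norm{1-\ps/\hat\pi}.
\end{equation}
By Cauchy--Schwarz, the absolute biases of \texttt{OR}, \texttt{IPW} and \texttt{DR} are at most $a$, $\norm{\ms}b$ and $ab$. Suppose that $\ps$ takes values in an unknown interval $[p_-,p_+]$ with $0<p_-<p_+\le1$, and set
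\begin{equation}\label{eq:constants}
\kappa=\frac{p_+-p_-}{2\sqrt{p_-p_+}},\qquad K=\frac{p_++p_-}{2\sqrt{p_-p_+}}=\sqrt{1+\kappa^2}.
\end{equation}
Our main result, Theorem~\ref{th:main}, implies
\begin{equation}\label{eq:preview}
\sqrt{\E(\bac-\ts)^2}\le\min\big\{\kappa\,a,\;K\,\norm{\ms}\,b,\;K\,ab\big\}+O\!\left(\norm{Y}\frac{(\log n)^{5/2}}{\sqrt n}\right),
\end{equation}
uniformly over all $\hat\mu$ and $\hat\pi$. Three further results accompany it.
\begin{itemize}
\item Under the product rate condition, \BAC{} equals \texttt{DR} with probability tending to one. Weak overlap suffices, and the individual rates need not be known (Theorem~\ref{th:eff}).
\item Each constant in Eq.~\ref{eq:preview} is optimal, even if the other two are allowed to be arbitrarily large (Theorem~\ref{th:constants}).
\item A variant of \BAC{} also has the pointwise safety of \ACC. Its slack is $O_\PP(n^{-1/2})$ whenever \texttt{OR} and \texttt{IPW} have different limits, compared with the default order $n^{-1/4}\log n$ for \ACC. When their gap vanishes, its slack has the smallest order compatible with efficiency (Theorems~\ref{th:pointwise} and~\ref{th:slack}).
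\end{itemize}

\subsection{Related work}

\textbf{Double robustness under complete misspecification.} The closest work is \citet{testa2025}, which we review in Section~\ref{sec:review}. Earlier responses to \citet{kang2007} include bounded and variance-reduced estimators \citep{robins2007,cao2009,tan2010} and nuisance fitting that locally minimizes squared bias \citep{vermeulen2015}. \citet{vdl2024} calibrate black-box nuisances and, under a partial orthogonality condition, obtain asymptotic normality when only one of them is consistent. Our risk bound requires neither to be consistent.

\textbf{Calibration and balancing weights.} Our anchor is built from known parts. Bounded weights that stay close to initial weights under balance constraints go back to \citet{deville1992}. Balancing fitted values appears in \citet{wu2001} and \citet{han2013}, and approximate balance and its dual in \citet{zubizarreta2015} and \citet{wang2020}. \citet{gu2026} edits black-box weights under moment constraints to improve rates for bounded hypothesis classes. \citet{handing2026}, building on earlier work, bound the population bias of least-squares imputation by a product of propensity-weighted approximation errors. Applied to the features $1,\hat\mu,1/\hat\pi$, their result gives a population bound of the same shape as Eq.~\ref{eq:preview} in weighted norms. Their sample theory requires eigenvalue and envelope conditions, which unstable weights can violate. Our contribution is a finite-sample bound with no conditions on the nuisances, together with its optimal constants. The constant $K$ is the one in the inequality of \citet{kantorovich1948}.

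\textbf{Structure-agnostic lower bounds.} \citet{balakrishnan2023} and \citet{jin2024} show that product rates are minimax when only the sizes of the nuisance errors are known. We ask instead what it costs to meet several guarantees at once. We use the device of hiding a confounder in a rough function of the covariates, in the manner of \citet{robins1997}.

\subsection{Roadmap}

Section~\ref{sec:setup} fixes notation and reviews pointwise safety. Section~\ref{sec:bac} defines the estimator and states its guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material.

\section{Problem setup and review of safety}\label{sec:setup}

\subsection{Setup and notation}

Let $(X_i,R_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,R,Y)$ with $R\in\{0,1\}$. We observe $(X_i,R_i,R_iY_i)$. Write $\ms(X)=\E[Y\mid X]$, $\ps(X)=\PP[R=1\mid X]$ and $\norm{W}=(\E W^2)^{1/2}$.

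\begin{assumption}[Identifiability and second moment]\label{ass}
The outcome is missing at random, meaning that $R$ and $Y$ are independent given $X$. Weak overlap holds, meaning that $\ps(X)>0$ almost surely. Finally, $0<\norm{Y}<\infty$.
\end{assumption}

The nuisances are any measurable functions, with $\hat\mu$ real-valued and $\hat\pi$ valued in $(0,1]$. They may depend on $n$ and on an independent training sample. Finite-sample statements are conditional on that sample. The errors $a$ and $b$ may be infinite, and we set $0\cdot\infty=0$. We write $s=\norm{\ms-\ts}\le\norm{\ms}$ and $\risk{\hat\theta}=\E(\hat\theta-\ts)^2$. The three classical estimators are
\[
\oreg=\frac1n\sum_{i=1}^n\hat\mu(X_i),\qquad
\ipw=\frac1n\sum_{i=1}^n\frac{R_iY_i}{\hat\pi(X_i)},\qquad
\dr=\oreg+\ipw-\frac1n\sum_{i=1}^n\frac{R_i\hat\mu(X_i)}{\hat\pi(X_i)}.
\]
We identify a function with its vector of sample values and multiply vectors coordinatewise. We write $\ip fg=n^{-1}\sum_if_ig_i$, $\nn f^2=\ip ff$, and $\one_H$ for the indicator of $H\subseteq\{1,\dots,n\}$. The point of a closed interval $I$ nearest to $x$ is $\clip(x;I)$.

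\subsection{What does pointwise safety protect against?}\label{sec:review}

For $\delta\ge0$, let $J(\delta)=[\min\{\oreg,\ipw\}-\delta,\ \max\{\oreg,\ipw\}+\delta]$. The \ACC{} estimator can be written as $\acc=\clip(\dr;J(\delta_n))$. By Theorem~3.6 of \citet{testa2025}, on every sample $\hat\theta=\acc$ satisfies
\begin{equation}\label{eq:safe}
|\hat\theta-\ts|\le\max\big\{|\oreg-\ts|,\,|\ipw-\ts|\big\}+\delta_n.
\end{equation}
Their Theorem~3.4 gives $\acc=\dr+o_\PP(n^{-1/2})$ if $a=o_\PP(n^{-\alpha})$, $b=o_\PP(n^{-\beta})$, $\alpha+\beta=1/2$ and $\delta_nn^{\max\{\alpha,\beta\}}\to\infty$. Since the rates are unknown, they recommend a slack of order $n^{-1/4}\log n$. Their \texttt{DR}-free oracle inequality involves $\min\{\risk\oreg,\risk\ipw\}$, but adds a multiple of $\E(\oreg-\ipw)^2$, so it too is driven by the worse model.

This dependence is a property of the estimator itself. Let $Y=X\sim\text{Bernoulli}(q)$, $\ps\equiv1/2$ and $\hat\mu\equiv0$, with $\hat\pi(1)=q/2$ and $\hat\pi(0)=1/2$. For small $q$ the outcome model is nearly right, as $a=\sqrt q$. Yet $\acc=\dr=\ipw\to1$ for every choice of slack, while $\ts=q$. In the same example, Eq.~\ref{eq:preview} with $[p_-,p_+]=[1/2,1]$ bounds the limiting error of \BAC{} by $\sqrt{q/8}$.

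\section{Sharp safety through balance-anchored clipping}\label{sec:bac}

We keep the idea of clipping \texttt{DR} and change the interval. The new interval is centered at a weighted mean that uses both models. The only tuning parameter is a weight cap $L\ge8$.

Let $w_i=\min\{1/\hat\pi(X_i),L\}$. Let $V=\operatorname{span}\{1,\hat\mu,w\}\subseteq\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto $V$. Let $\cH$ consist of the sets $\{i:g_i>0\}$ with $g\in V$. Define
\begin{equation}\label{eq:r}
r=\sqrt{\frac{8\log(n+1)}{n}},\qquad
\hat r^2=\max\Big\{r^2,\ \max_{H\in\cH}\ip{4/L-R}{\one_H}\Big\}.
\end{equation}
Thus the tolerance $\hat r$ exceeds $r$ only if some group in $\cH$ has too few observed outcomes. Let $v$ solve
\begin{equation}\label{eq:program}
\min_{v\in[0,L]^n}\nn{R(v-w)}^2\quad\text{subject to}\quad\nn{\Pi(1-Rv)}\le2L\hat r.
\end{equation}
The anchor, the radius and the \BAC{} estimator are
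\begin{equation}\label{eq:bac}
\bal=\ip{Rv}{Y},\qquad\hat\delta=\hat\sigma L^2\hat r,\qquad
\bac=\clip\big(\dr;[\bal-\hat\delta,\ \bal+\hat\delta]\big),
\end{equation}
where $\hat\sigma=\nn{RY}$.

\begin{remark}[Computation]
The convex program in Eq.~\ref{eq:program} is feasible on every sample and determines $Rv$ uniquely (Lemma~\ref{lem:dual}). The sets in $\cH$ are cut by half-planes from the planar points $(\hat\mu(X_i),w_i)$, so they can be listed in polynomial time.
\end{remark}

We first show that nothing is lost when the nuisances are good.

\begin{theorem}[Consistency and efficiency]\label{th:eff}
Let Assumption~\ref{ass} hold for a fixed law. Suppose that $L=L_n\to\infty$ and $ab=O_\PP(n^{-1/2})$. Then
\[
\PP\big[\,|\bac-\ts|\le|\dr-\ts|\,\big]\to1.
\]
If also $\dr-\ts=O_\PP(n^{-1/2})$, then $\PP[\bac=\dr]\to1$.
\end{theorem}

\begin{remark}
If either nuisance is correct then $ab=0$, so \BAC{} is consistent whenever \texttt{DR} is. The second claim transfers the limit law and the Wald intervals of \texttt{DR} to \BAC, and with them semiparametric efficiency. Root-$n$ consistency of \texttt{DR} is also used in the proof of Theorem~3.4 of \citet{testa2025}. Unlike there, the tuning does not involve $\alpha$ or $\beta$.
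\end{remark}

Our main result covers nuisances of any quality.

\begin{theorem}[Sharp safety]\label{th:main}
Let Assumption~\ref{ass} hold. Take any $8/L\le p_-<p_+\le1$, define $\kappa$ and $K$ by Eq.~\ref{eq:constants}, and let $\eta=\PP[\ps(X)\notin[p_-,p_+]]$. Then, for every $n$, $\hat\mu$ and $\hat\pi$,
\begin{equation}\label{eq:main}
\sqrt{\risk{\bac}}\le\min\{a,s\}\cdot\min\{\kappa,Kb\}+5\Big(1+\frac1\kappa\Big)\norm{Y}\,L^2\sqrt{\frac{8\log(n+1)}{n}+\eta}\;.
\end{equation}
\end{theorem}

\begin{remark}[The errors no longer compound]
The leading term is still a product, but each factor is capped by a quantity that does not depend on the fitted models. However bad $\hat\pi$ is, it multiplies the outcome error by at most $\kappa$. In particular $\kappa\le1$ when $p_+/p_-\le3+2\sqrt2\approx5.8$. By comparison, trimming $\hat\pi$ at a known $p_-$ allows a factor $p_+/p_--1$, which for large ratios is about $4\kappa^2$.
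\end{remark}

\begin{remark}[Choice of $L$]
The estimator does not use $p_-$ or $p_+$, so Eq.~\ref{eq:main} may be optimized over them. Under strong overlap we can take $\eta=0$, and any $L_n\to\infty$ eventually exceeds $8/p_-$. The choice $L_n=\max\{8,\log n\}$ gives Eq.~\ref{eq:preview} and satisfies Theorem~\ref{th:eff}.
\end{remark}

Theorem~\ref{th:main} is stated in terms of nuisance errors, while Eq.~\ref{eq:safe} is stated in terms of realized errors. Neither implies the other. To add the pointwise guarantee, we clip once more. Let $D=|\oreg-\ipw|$ and
\begin{equation}\label{eq:plus}
\Delta=\frac12\Big(\sqrt{D^2+4\hat\sigma^2/\sqrt n}-D\Big),\qquad\bacp=\clip\big(\bac;J(\Delta)\big).
\end{equation}

\begin{theorem}[Pointwise safety with data-driven slack]\label{th:pointwise}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item On every sample, $\bacp$ satisfies Eq.~\ref{eq:safe} with slack
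\[
\Delta\le\min\Big\{\frac{\hat\sigma}{n^{1/4}},\ \frac{\hat\sigma^2}{D\sqrt n}\Big\},
\]
where the second term is omitted if $D=0$.
\item On every sample, $|\bacp-\ts|\le\max\big\{|\bac-\ts|,\ \min\{|\oreg-\ts|,|\ipw-\ts|\}\big\}$. Hence
\[
\risk{\bacp}\le\min\{\risk\oreg,\risk\ipw\}+\risk\bac.
\]
\item Fix the law and let $L\to\infty$. Suppose that $a+b=o_\PP(1)$, $ab=o_\PP(n^{-1/2})$, $\dr-\ts=O_\PP(n^{-1/2})$ and $\norm{RY/\hat\pi}=O_\PP(1)$. Then $\PP[\bacp=\dr]\to1$.
\end{enumerate}
Parts a and c also hold for \ACC{} with $\delta_n=\Delta$.
\end{theorem}

\begin{remark}
The single estimator $\bacp$ is therefore efficient and pointwise safe, and by part b and Theorem~\ref{th:main} its risk bound carries no penalty for disagreement between \texttt{OR} and \texttt{IPW}. The last condition in part c ensures that the sampling error of \texttt{IPW} is of order $n^{-1/2}$.
\end{remark}

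\section{The limits of safe estimation}\label{sec:lower}

In this section, $\hat\theta_n$ is any sequence of estimators based on the sample and the two nuisance functions. Throughout, $X$ is uniform on $[0,1)$.

\begin{theorem}[Optimal constants]\label{th:constants}
Fix $0<p_-<p_+\le1$, which the estimator may use. Suppose that there are finite constants $C_1,C_2,C_3$ and a sequence $\varepsilon_n\to0$ such that
\[
\E|\hat\theta_n-\ts|\le\min\{C_1a,\ C_2\norm{\ms}b,\ C_3ab\}+\varepsilon_n\norm Y
\]
for all constant nuisance functions and all laws satisfying Assumption~\ref{ass} with $Y$ bounded and $p_-\le\ps\le p_+$. Then $C_1\ge\kappa$, $C_2\ge K$ and $C_3\ge K$.
\end{theorem}

\begin{remark}
Together with Theorem~\ref{th:main}, this shows that the attainable triples form exactly the set $[\kappa,\infty)\times[K,\infty)^2$. There is no trade-off among the constants. Since $\kappa\to\infty$ as $p_-/p_+\to0$, dependence on overlap is unavoidable. The \texttt{DR} estimator has bias at most $ab$, so the factor $K$ in front of $ab$ is the exact price of the other two guarantees.
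\end{remark}

We now turn to pointwise safety. Let $\PP_0$ be the law under which $X$, $R$ and $Y$ are independent, and $R$ and $Y$ are $\text{Bernoulli}(1/2)$. The laws $\PP^{(n)}$ below satisfy Assumption~\ref{ass} with $Y\in\{0,1\}$ and $1/4\le\ps\le3/4$.

\begin{theorem}[Optimal slack and limits of pointwise safety]\label{th:slack}\leavevmode
\begin{enumerate}
\item Suppose that, under $\PP_0$, $\hat\theta_n$ is root-$n$ consistent along every deterministic nuisance sequence with $a+b\to0$ and $\sqrt n\,ab\to0$. Let $0\le D_n\to0$ and $0\le x_n=o(\min\{n^{-1/4},n^{-1/2}/D_n\})$. Then there are nuisances and laws $\PP^{(n)}$ under which $D=D_n+O_\PP(n^{-1/2})$ and Eq.~\ref{eq:safe} with slack $x_n$ fails with probability tending to one.
\item Suppose that, under $\PP_0$, $\hat\theta_n$ is consistent whenever $\hat\mu=\ms$ and $\hat\pi$ is a fixed constant. Then there are fixed nuisances and laws $\PP^{(n)}$ under which $\ipw-\ts=O_\PP(n^{-1/2})$, while $|\hat\theta_n-\ts|\ge1/7$ with probability tending to one.
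\item Let $x_n\le1/6$ and $\sqrt n\,x_n\to\infty$. Take $\hat\mu\equiv1/2+x_n$ and $\hat\pi\equiv1/(2+4x_n)$, so that $ab=2x_n^2$ under $\PP_0$. Suppose that $\hat\theta_n$ satisfies Eq.~\ref{eq:safe} almost surely under every law obeying Assumption~\ref{ass}, with a possibly data-dependent slack that is $o_\PP(x_n)$ under $\PP_0$. Then $|\hat\theta_n-\ts|\ge(1-o_\PP(1))\,x_n$ under $\PP_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part a matches the slack in Theorem~\ref{th:pointwise}. Part b shows that the maximum in Eq.~\ref{eq:safe} cannot simply be replaced by a minimum, which is why Theorem~\ref{th:main} uses nuisance errors. Part c explains why we give two estimators. With $x_n=n^{-1/5}$, pointwise safety forces an error of order $n^{-1/5}$ on both $\bacp$ and the default \ACC, whereas $ab$ has order $n^{-2/5}$. No estimator has both the product bound of $\bac$ and the pointwise bound of $\bacp$.
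\end{remark}

\section{Conclusions}\label{sec:end}

An efficient estimator need not be exposed to the worse of its two nuisance models. Clipping around a balanced anchor gives an error governed by the better model, with constants that no procedure can improve. Pointwise safety can be added with a slack that adapts to the disagreement between \texttt{OR} and \texttt{IPW}.

Our optimality claims concern the leading constants and the order of the pointwise slack. We have not shown that the factor $L^2\sqrt{\log n}$ in the remainder is necessary. The numerical constants in Eqs.~\ref{eq:r}--\ref{eq:bac} were chosen to keep the proofs short. They make the clipping interval wide at moderate sample sizes, and we have not studied practical tuning. The best dependence on the lower tail of $\ps$, when strong overlap fails, also remains open.

\clearpage
\appendix
\section*{Supplementary Material}

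From here on we write $\mu,\pi$ for $\ms,\ps$, and $x_+=\max\{x,0\}$.

\section{Technical lemmas}

The sharp constants come from two scalar inequalities of Kantorovich type.

\begin{lemma}[Scalar inequalities]\label{lem:scalar}
Let $0<p_-<p_+$, $p\in[p_-,p_+]$ and $\lambda=p_-+p_+$. For all real $x$ and $y$,
\begin{align}
x^2+\lambda xy&\le K^2(x+py)^2,\label{eq:s1}\\
x^2-2x+\lambda xy&\le\kappa^2\qquad\text{if }x=1-py.\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
The right side of Eq.~\ref{eq:s1} minus the left side is $\kappa^2x^2+(2K^2p-\lambda)xy+K^2p^2y^2$. This form is nonnegative if $|2K^2p-\lambda|\le2\kappa Kp$, that is, if $2K(K-\kappa)p\le\lambda\le2K(K+\kappa)p$. The condition holds because $2K(K-\kappa)=\lambda/p_+$ and $2K(K+\kappa)=\lambda/p_-$.

For Eq.~\ref{eq:s2}, the inequality $(p-p_-)(p-p_+)\le0$ gives $p^2-\lambda p\le-p_-p_+$. The left side therefore satisfies
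\[
(p^2-\lambda p)y^2+\lambda y-1\le-p_-p_+y^2+\lambda y-1\le\frac{\lambda^2}{4p_-p_+}-1=\kappa^2.\qedhere
\]
\end{proof}

\begin{lemma}[From sets to functions]\label{lem:layer}
Let $m>0$. Suppose that $c\in\mathbb R^n$ satisfies $c_i\le1$ for all $i$ and $\ip c{\one_H}\le m$ for all $H\in\cH$. Then $\ip c{g_+}\le2\sqrt m\,\nn{g_+}$ for every $g\in V$.
\end{lemma}
\begin{proof}
Since $1\in V$, the set $H_y=\{i:g_i>y\}$ belongs to $\cH$. For $y>0$ we have $\ip c{\one_{H_y}}\le|H_y|/n\le\nn{g_+}^2/y^2$. Hence
\[
\ip c{g_+}=\int_0^\infty\ip c{\one_{H_y}}\,dy\le\int_0^\infty\min\{m,\nn{g_+}^2/y^2\}\,dy=2\sqrt m\,\nn{g_+}.\qedhere
\]
\end{proof}

\begin{lemma}[Form of the weights]\label{lem:dual}
On every sample there is $h\in V$ such that the vector with entries $v_i=\clip(w_i+h_i;[0,L])$ solves Eq.~\ref{eq:program} and
\begin{equation}\label{eq:kkt}
\ip{1-Rv}{h}=2L\hat r\,\nn h.
\end{equation}
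All solutions of Eq.~\ref{eq:program} have the same $Rv$.
\end{lemma}
\begin{proof}
Let $\Psi(x)=\int_0^x\clip(y;[0,L])\,dy$. This function is convex and differentiable, and $\Psi(x)\ge Lx_+-L^2/2$. For $h\in V$ define
\[
F(h)=\ip R{\Psi(w+h)}-\ip1h+2L\hat r\nn h.
\]
By Eq.~\ref{eq:r}, $\ip{1-LR}{\one_H}\le L\hat r^2$ for all $H\in\cH$. Lemma~\ref{lem:layer} and $2\sqrt L\le L$ give $\ip{1-LR}{h_+}\le L\hat r\nn h$. Since $w\ge0$,
\[
F(h)\ge\ip{LR-1}{h_+}-L^2/2+2L\hat r\nn h\ge L\hat r\nn h-L^2/2.
\]
So $F$ has a minimizer $h$ on $V$. With $v=\Psi'(w+h)$, the first-order condition says that $\Pi(1-Rv)$ is $2L\hat r$ times a subgradient of $\nn\cdot$ at $h$. This gives the feasibility of $v$ and Eq.~\ref{eq:kkt}.

Let $v'$ be any feasible vector. As $v_i$ is the projection of $w_i+h_i$ onto $[0,L]$, we have $(v_i-w_i-h_i)(v'_i-v_i)\ge0$. Thus
\[
\ip{R(v-w)}{v'-v}\ge\ip{Rh}{v'-v}=\ip{1-Rv}h-\ip{1-Rv'}h\ge0,
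\]
by Eq.~\ref{eq:kkt} and the feasibility of $v'$. It follows that $\nn{R(v'-w)}^2\ge\nn{R(v-w)}^2+\nn{R(v'-v)}^2$, which proves optimality and uniqueness.
\end{proof}

From now on, $v$ and $h$ are as in Lemma~\ref{lem:dual}. This fixes $v_i$ also for units with $R_i=0$. We write
\[
e=1-\pi v,\qquad V^+=V+\operatorname{span}\{\mu\}.
\]

\begin{lemma}[Concentration]\label{lem:conc}
Let $\cE$ be the event that, for all $H\in\cH$ and $g\in V^+$,
\begin{gather}
|\ip{(R-\pi)\one_H}{g}|\le r\nn g,\label{eq:c1}\\
\tfrac12\ip\pi{\one_H}-r^2\le\ip R{\one_H}\le2\ip\pi{\one_H}+r^2.\label{eq:c2}
\end{gather}
Then $\PP[\cE^c\mid(X_i,Y_i)_{i\le n}]\le9/n$.
\end{lemma}
\begin{proof}
Condition on $(X_i,Y_i)_{i\le n}$. Then $\cH$ and $V^+$ are fixed, and by Assumption~\ref{ass} the $R_i$ are independent $\text{Bernoulli}(\pi_i)$ variables. The positivity sets of a vector space of dimension at most $3$ have VC dimension at most $3$ \citep{dudley1978}. Such a class has at most $(n+1)^3$ members on $n$ points \citep{sauer1972}. So $|\cH|\le(n+1)^3$.

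Fix $H$ and a $\nn\cdot$-orthonormal basis of $V^+$, which has at most four elements. For each element $\phi$, Hoeffding's inequality gives
\[
\PP\big[|\ip{(R-\pi)\one_H}\phi|>r/2\big]\le2\exp(-nr^2/2)=2(n+1)^{-4}.
\]
If none of these events occurs, Eq.~\ref{eq:c1} holds for this $H$ by Cauchy--Schwarz.

Next let $S=\sum_{i\in H}R_i$ and $M=\sum_{i\in H}\pi_i$. The bound $\log\E\exp(tS)\le(\exp(t)-1)M$ gives $\E\exp(S)\le\exp(2M)$ and $\E\exp(-S)\le\exp(-M/2)$. By Markov's inequality, each side of Eq.~\ref{eq:c2} fails with probability at most $\exp(-nr^2)=(n+1)^{-8}$. The total failure probability is at most $8/(n+1)+2/(n+1)^5\le9/n$.
\end{proof}

The next lemma is the central step. The inequality in Eq.~\ref{eq:angle} has no error term, because the balance tolerance dominates the sampling noise, as the penalty does in the usual analysis of the lasso \citep{buhlmann2011}. An error of order $n^{-1/2}$ there would become one of order $n^{-1/4}$ in $\nn e$.

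\begin{lemma}[Geometry of the weight error]\label{lem:geom}
On $\cE$,
\begin{align}
|\ip{(R-\pi)v}g|&\le Lr\nn g\quad\text{for all }g\in V^+,\label{eq:noise}\\
\nn{\Pi e}&\le3L\hat r,\label{eq:balance}\\
\ip{1-L\pi}{\one_H}&\le L\hat r^2-|H|/n\quad\text{for all }H\in\cH,\label{eq:overlap}\\
\ip e{v-w}&\ge0.\label{eq:angle}
\end{align}
\end{lemma}
\begin{proof}
Let $z=w+h\in V$. Then $v=\int_0^L\one_{\{z>y\}}\,dy$, and each of these level sets is in $\cH$. Integrating Eq.~\ref{eq:c1} gives Eq.~\ref{eq:noise}. Since $e=(1-Rv)+(R-\pi)v$, Eq.~\ref{eq:balance} follows from feasibility and $r\le\hat r$. By Eqs.~\ref{eq:c2} and~\ref{eq:r},
\[
2\ip\pi{\one_H}\ge\ip R{\one_H}-r^2\ge\frac{4|H|}{Ln}-2\hat r^2,
\]
which rearranges to Eq.~\ref{eq:overlap}.

For Eq.~\ref{eq:angle}, write $v-w=h+(-z)_+-(z-L)_+$ and treat the three terms in turn. By Eqs.~\ref{eq:kkt} and~\ref{eq:noise},
\[
\ip eh\ge2L\hat r\nn h-Lr\nn h\ge L\hat r\nn h.
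\]
Where $z_i<0$ we have $e_i=1$, so $\ip e{(-z)_+}\ge0$. Where $z_i>L$ we have $e_i=1-L\pi_i$. Also $(z-L)_+\le h_+$, because $w\le L$. Eq.~\ref{eq:overlap} and Lemma~\ref{lem:layer} then give
\[
\ip e{(z-L)_+}=\ip{1-L\pi}{(z-L)_+}\le2\sqrt L\,\hat r\nn h\le L\hat r\nn h.
\]
Combining the three bounds proves Eq.~\ref{eq:angle}.
\end{proof}

\begin{lemma}[Error of the anchor]\label{lem:anchor}
There is a random variable $\xi$ with $\norm\xi\le L\norm Y/\sqrt n$ such that, on $\cE$,
\[
|\bal-\ts|\le\nn e\,\nn{\mu-\Pi\mu}+4L\hat r\nn\mu+|\xi|.
\]
\end{lemma}
\begin{proof}
Let $\xi=\ip{Rv}{Y-\mu}+(\ip1\mu-\ts)$. The vector $Rv$ is a function of $(X_i,R_i)_{i\le n}$. Given these variables, the $Y_i-\mu_i$ are independent and centered. So the two parts of $\xi$ are orthogonal, and
\[
n\,\E\xi^2\le L^2\,\E\operatorname{Var}(Y\mid X)+\operatorname{Var}\mu(X)\le L^2\norm Y^2.
\]
Finally,
\[
\bal-\ts=\xi+\ip{(R-\pi)v}\mu-\ip{\Pi e}{\mu}-\ip e{\mu-\Pi\mu}.
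\]
Apply Eq.~\ref{eq:noise}, Eq.~\ref{eq:balance} and Cauchy--Schwarz.
\end{proof}

The last lemma is used for the lower bounds. Consider a law of $(Z,R,Y)$ in which $Z\sim\text{Bernoulli}(q)$, the variables $R$ and $Y$ are independent given $Z$, and $\PP[R=1\mid Z]>0$. We associate two objects with it. The family $\cQ$ consists of the laws of $(X,R,Y)$ obtained as follows: draw $X$ uniformly from $[0,1)$, let $Z$ indicate whether $X$ lies in a fixed Borel set of measure $q$, and draw $(R,Y)$ from its conditional law given $Z$. The \emph{flattened law} $\PP_\flat$ makes $X$, $R$ and $Y$ independent, with $X$ uniform, $R$ having its original marginal law, and $Y$ having the original law of $Y$ given $R=1$.

\begin{lemma}[Hidden covariate]\label{lem:hide}
For every $n$ and every measurable function $\psi\ge0$ of the observed sample, $\sup_{\PP\in\cQ}\E_\PP\psi\ge\E_{\PP_\flat}\psi$.
\end{lemma}
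\begin{proof}
Split $[0,1)$ into $N=2^k$ equal cells and regard each cell as a circle. In each cell, independently, choose a uniformly rotated arc covering a fraction $q$ of it. The union of the arcs has measure $q$ and defines a random member of $\cQ$. Let $A_N$ be the event that $X_1,\dots,X_n$ lie in distinct cells. Given covariates in $A_N$, and after averaging over the arcs, the $Z_i$ are independent $\text{Bernoulli}(q)$ variables. The pairs $(R_i,R_iY_i)$ are then independent and have the same law as under $\PP_\flat$. Hence $\sup_{\PP\in\cQ}\E_\PP\psi\ge\E_{\PP_\flat}[\psi\one_{A_N}]$. Let $k\to\infty$ and use monotone convergence.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{th:eff}}
\begin{proof}
We work on $\cE$, whose probability tends to one. Let $a_n=\nn{\hat\mu-\mu}$ and $b_n=\nn{1-\pi/\hat\pi}$.

Set $\lambda=1+1/(2L)$. We claim that, for every $i$,
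\begin{equation}\label{eq:weak}
e_i^2+\lambda e_i(v_i-w_i)\le5L(1-\pi_iw_i)^2.
\end{equation}
If $\pi_i\ge1/(2L)$, apply Eq.~\ref{eq:s1} with $x=e_i$, $y=v_i-w_i$, $p=\pi_i$ and $[p_-,p_+]=[1/(2L),1]$. Here $x+py=1-\pi_iw_i$ and $K^2\le2L$. If $\pi_i<1/(2L)$, then $e_i$ and $1-\pi_iw_i$ both lie in $[1/2,1]$. The left side is then at most $1+\lambda L=L+3/2\le5L/4$, so the claim holds again. Averaging Eq.~\ref{eq:weak} and using Eq.~\ref{eq:angle} gives $\nn e^2\le5L\nn{1-\pi w}^2$.

Next we bound the effect of the cap. The set $G=\{i:w_i=L\}$ is in $\cH$, since it equals $\{i:w_i>y\}$ for $y$ just below $L$. By Eq.~\ref{eq:overlap},
\[
\frac{|G|}n-L\hat r^2\le\ip{L\pi-1}{\one_G}\le\ip{\pi/\hat\pi-1}{\one_G}\le\frac{|G|}{2n}+\frac{b_n^2}2.
\]
Thus $|G|/n\le b_n^2+2L\hat r^2$. On $G$ we have $|1-\pi_iw_i|\le\max\{1,|1-\pi_i/\hat\pi_i|\}$, and off $G$ we have $w_i=1/\hat\pi_i$. So $\nn{1-\pi w}^2\le b_n^2+|G|/n$, and
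\[
\nn e^2\le10L\,(b_n^2+L\hat r^2).
\]
Since $\nn{\mu-\Pi\mu}\le\min\{a_n,\nn\mu\}$, Lemma~\ref{lem:anchor} gives
\[
|\bal-\ts|\le\sqrt{10L}\,a_nb_n+(4+\sqrt{10})L\hat r\nn\mu+|\xi|.
\]
Given the nuisances, $\E[a_nb_n]\le ab$, so $a_nb_n=O_\PP(n^{-1/2})$. As $\hat r\ge n^{-1/2}$, we obtain $|\bal-\ts|/(L\hat r)=O_\PP(1)$.

On the other hand, $\hat\sigma^2\to\E[\pi(X)Y^2]>0$ in probability, so $\hat\delta/(L\hat r)=\hat\sigma L\to\infty$. With probability tending to one, therefore, $|\bal-\ts|\le\hat\delta/2$. Then $\ts$ lies in the clipping interval, and clipping cannot increase the distance to it. This proves the first claim. Since $\sqrt n\,\hat\delta\to\infty$ in probability, root-$n$ consistency gives $|\dr-\ts|\le\hat\delta/2$ with probability tending to one. Then $\dr$ also lies in the interval, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
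\begin{proof}
Call unit $i$ \emph{regular} if $\pi_i\in[p_-,p_+]$, and let $\eta_n$ be the fraction of units that are not regular. Set $\lambda=p_-+p_+\le2$, $\rho_n=\sqrt{r^2+\eta_n}$ and $\rho=\sqrt{r^2+\eta}$. Define
\[
u(x)=\big|1-\pi(x)\min\{1/\hat\pi(x),L\}\big|\;\one\{\pi(x)\in[p_-,p_+]\}.
\]
Since $Lp_-\ge1$, we have $u\le|1-\pi/\hat\pi|$, so $\norm u\le b$. Also $u\le L$. Let $f$ be whichever of the functions $\mu-\hat\mu$ and $\mu-\ts$ has the smaller $\norm\cdot$-norm. Then $\norm f=\min\{a,s\}\le\norm Y$ and $\nn{\mu-\Pi\mu}\le\min\{\nn f,\nn\mu\}$.

\textbf{Step 1: the tolerance.} Regular units have $\pi_i/2\ge4/L$. On $\cE$, Eq.~\ref{eq:c2} therefore gives
\[
\ip{4/L-R}{\one_H}\le\ip{4/L-\pi/2}{\one_H}+r^2\le\eta_n+r^2
\]
for all $H\in\cH$. Hence $\hat r\le\rho_n$ on $\cE$.

\textbf{Step 2: the weight error.} For regular units, apply Eq.~\ref{eq:s1} with $(x,y)=(e_i,v_i-w_i)$ and Eq.~\ref{eq:s2} with $(x,y)=(e_i,v_i)$, both with $p=\pi_i$. For the other units, both left sides are at most $3L^2$. Indeed, $|e_i|\le L$ and $|v_i-w_i|\le L$ handle the first, while $e_i^2-2e_i=(\pi_iv_i)^2-1$ and $e_iv_i\le L$ handle the second. Averaging gives
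\begin{align*}
\nn e^2+\lambda\ip e{v-w}&\le K^2\nn u^2+3L^2\eta_n,\\
\nn e^2+\lambda\ip e{v-w}&\le\kappa^2+\ip e{2-\lambda w}+3L^2\eta_n.
\end{align*}
On $\cE$, the term $\lambda\ip e{v-w}$ can be dropped by Eq.~\ref{eq:angle}. The vector $2-\lambda w$ lies in $V$ and has norm at most $2L$, so Eq.~\ref{eq:balance} gives $\ip e{2-\lambda w}\le6L^2\hat r$. Using $\sqrt{\kappa^2+t}\le\kappa+t/(2\kappa)$ for $t\ge0$, we conclude that on $\cE$
\[
\nn e\le\min\{\kappa,K\nn u\}+\frac{3L^2\hat r}\kappa+L\sqrt{3\eta_n}.
\]

\textbf{Step 3: the risk on $\cE$.} By construction, $|\bac-\bal|\le\hat\delta\le L^2\hat r\nn Y$. Combine this with Lemma~\ref{lem:anchor}, Steps 1 and 2, and $(4+\sqrt3)/L\le3/4$. On $\cE$,
\begin{equation}\label{eq:path}
|\bac-\ts|\le\nn f\min\{\kappa,K\nn u\}+L^2\rho_n\Big\{\Big(\frac34+\frac3\kappa\Big)\nn\mu+\nn Y\Big\}+|\xi|.
\end{equation}
If $(A_i,B_i)$ are independent copies of $(A,B)$ with $A\ge0$ and $0\le B\le M$, then separating the diagonal terms gives
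\[
\E\big[\ip1A\ip1B\big]\le\E[A]\,\big(\E[B]+M/n\big).
\]
With $A=f^2$ and $B=u^2$, this shows that the first term of Eq.~\ref{eq:path} has $\norm\cdot$-norm at most
\[
\norm f\min\{\kappa,K(b+L/\sqrt n)\}\le\norm f\min\{\kappa,Kb\}+KL\norm Y/\sqrt n.
\]
Now take $A=Y^2$ or $A=\mu^2$, and let $B$ indicate that the unit is not regular. Since $1/n\le r^2/5$, both $\rho_n\nn Y$ and $\rho_n\nn\mu$ have $\norm\cdot$-norm at most $\norm Y\sqrt{\rho^2+1/n}\le1.1\rho\norm Y$. Finally, $K\le\sqrt{p_+/p_-}\le\sqrt{L/8}\le L/8$, so $KL+L\le L^2/4$. By Minkowski's inequality,
\[
\norm{(\bac-\ts)\one_\cE}\le\norm f\min\{\kappa,Kb\}+L^2\norm Y\Big\{1.1\Big(\frac74+\frac3\kappa\Big)\rho+\frac1{4\sqrt n}\Big\}.
\]

\textbf{Step 4: the risk off $\cE$.} On every sample, $|\bal|\le L\nn Y$ and $\hat r\le\max\{r,\sqrt{4/L}\}\le r+1/\sqrt2$. Therefore
\[
|\bac-\ts|\le L^2r\nn Y+(L+L^2/\sqrt2)\nn Y+\norm Y.
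\]
Lemma~\ref{lem:conc} gives $\PP[\cE^c]\le9/n$ and $\E[\nn Y^2\one_{\cE^c}]\le9\norm Y^2/n$. As $L+L^2/\sqrt2+1\le L^2$,
\[
\norm{(\bac-\ts)\one_{\cE^c}}\le L^2\norm Y\,(r+3/\sqrt n).
\]
Add the bounds of Steps 3 and 4, and use $r\le\rho$ and $3.25/\sqrt n\le1.5\rho$. The remainder is at most $(4.5+3.3/\kappa)L^2\norm Y\rho$, which proves Eq.~\ref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pointwise}}
\begin{proof}
By Eq.~\ref{eq:plus}, $\Delta(\Delta+D)=\hat\sigma^2/\sqrt n$. This gives the stated bound on $\Delta$ and shows that
\[
J(\Delta)=\big\{x:(x-\oreg)(x-\ipw)\le\hat\sigma^2/\sqrt n\big\}.
\]
Every point of $J(\Delta)$ is within $\Delta$ of a convex combination of $\oreg$ and $\ipw$, which proves part a.

Since $\oreg\in J(\Delta)$, the point $\bacp$ lies between $\bac$ and $\oreg$. So $|\bacp-\ts|\le\max\{|\bac-\ts|,|\oreg-\ts|\}$. The same holds with $\ipw$, and the smaller of the two bounds is the first claim of part b. Squaring and bounding the maximum by the sum gives the second.

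For part c, the biases of \texttt{OR} and \texttt{IPW} are at most $a$ and $\norm\mu b$. Their standard deviations are at most $(a+\norm\mu)/\sqrt n$ and $\norm{RY/\hat\pi}/\sqrt n$. Hence
\[
(\dr-\oreg)(\dr-\ipw)=O_\PP\big((a+n^{-1/2})(b+n^{-1/2})\big)=o_\PP(n^{-1/2}).
\]
As $\hat\sigma^2$ has a positive limit, $\dr\in J(\Delta)$ with probability tending to one. This proves the claim for \ACC. Together with Theorem~\ref{th:eff}, it proves the claim for $\bacp$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:constants}}
\begin{proof}
Let $\lambda=p_-+p_+$ and $Z\sim\text{Bernoulli}(p_-/\lambda)$. Let the propensity $\pi$ equal $p_+$ if $Z=1$ and $p_-$ otherwise. Then
\[
\bar p:=\E\pi=\frac{2p_-p_+}\lambda,\qquad\E\pi^2=p_-p_+,\qquad\Big|1-\frac{\pi}{\lambda/2}\Big|=\frac\kappa K.
\]
So $U=\pi/\bar p-1$ has mean zero and variance $K^2-1=\kappa^2$. Let $Y=m+U$ for a constant $m$.

Every law in $\cQ$ has $\ts=m$ and $\mu=m+U$. The flattened law has propensity $\bar p\in[p_-,p_+]$ and
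\[
\mu\equiv\ts=\E[(1+U)(m+U)]=m+\kappa^2.
\]
All these laws belong to the class in the theorem, and $\norm Y$ is bounded over them. Lemma~\ref{lem:hide} with $\psi=|\hat\theta_n-m|$ and the triangle inequality give
\begin{equation}\label{eq:two}
\sup_{\PP\in\cQ}\E_\PP|\hat\theta_n-m|+\E_{\PP_\flat}|\hat\theta_n-(m+\kappa^2)|\ge\kappa^2.
\end{equation}
We use three choices of $m$ and of constant nuisances.
\begin{center}
\begin{tabular}{cccll}
\toprule
$m$ & $\hat\mu$ & $\hat\pi$ & Under $\PP_\flat$ & Under every law in $\cQ$\\
\midrule
$0$ & $0$ & $\bar p$ & $b=0$ & $a=\kappa$\\
$0$ & $\kappa^2$ & $\lambda/2$ & $a=0$ & $\norm\mu b=\kappa^2/K$\\
$-\kappa^2$ & $-\kappa^2$ & $\lambda/2$ & $\norm\mu=0$ & $ab=\kappa^2/K$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the assumed bound forces the second term of Eq.~\ref{eq:two} to zero. Applying the assumed bound to the first term and letting $n\to\infty$, the rows give $C_1\kappa\ge\kappa^2$, $C_2\kappa^2/K\ge\kappa^2$ and $C_3\kappa^2/K\ge\kappa^2$, respectively.
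\end{proof}

\subsection{Proof of Theorem~\ref{th:slack}}
\begin{proof}
Let $0\le y\le1/6$ and $Z\sim\text{Bernoulli}(1/2)$. Let $Y$ be binary, with
\[
(\pi,\mu)=\big(\tfrac34,\tfrac12-y\big)\text{ if }Z=1,\qquad(\pi,\mu)=\big(\tfrac14,\tfrac12+3y\big)\text{ if }Z=0.
\]
Call the resulting family $\cQ_y$. We have $\E R=1/2$ and $\E[RY]=1/4$, so the flattened law is $\PP_0$. Take $\hat\pi\equiv1/(2+4y)$, so that $b=2y$ under $\PP_0$. Under every law in $\cQ_y$, $\ts=1/2+y$. Under these laws and under $\PP_0$, $\ipw$ has mean $1/2+y$ and variance at most $2/n$.

\textbf{Part a.} Let $m_n=\min\{n^{-1/4},n^{-1/2}/D_n\}$. Since $\sqrt n\,m_n\to\infty$, we may enlarge $x_n$ so that $\sqrt n\,x_n\to\infty$ while still $x_n=o(m_n)$. Take $\hat\mu\equiv1/2+2x_n$ and $y=y_n=2x_n+D_n$, which is at most $1/6$ for large $n$. Under $\PP_0$ we have $a+b\to0$ and $ab=4x_n(2x_n+D_n)=o(n^{-1/2})$. So the event $\{|\hat\theta_n-1/2|\le x_n/2\}$ has $\PP_0$-probability tending to one. By Lemma~\ref{lem:hide}, the same is true under some $\PP^{(n)}\in\cQ_{y_n}$.

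Under $\PP^{(n)}$, we have $|\oreg-\ts|=D_n$ and $\ipw-\ts=O_\PP(n^{-1/2})$. Hence $D=D_n+O_\PP(n^{-1/2})$, and the right side of Eq.~\ref{eq:safe} is at most $D_n+x_n+o_\PP(x_n)$. On the event above, the left side is at least $D_n+3x_n/2$.

\textbf{Part b.} Take $y=1/6$ and $\hat\mu\equiv1/2$, which is correct under $\PP_0$. The event $\{|\hat\theta_n-1/2|\le1/42\}$ has probability tending to one under $\PP_0$, and hence under some $\PP^{(n)}\in\cQ_{1/6}$. Under these laws $\ts=2/3$, so the event implies $|\hat\theta_n-\ts|\ge1/7$.

\textbf{Part c.} Take $y=x_n$ and let $\theta_1=1/2+x_n$. Under every law in $\cQ_{x_n}$ we have $\oreg=\ts=\theta_1$. So the event
\[
\big\{|\hat\theta_n-\theta_1|>|\ipw-\theta_1|+\delta_n\big\}
\]
has probability zero under each of them. By Lemma~\ref{lem:hide}, it also has probability zero under $\PP_0$. Under $\PP_0$ it follows that $\hat\theta_n=\theta_1+o_\PP(x_n)$, while $\ts=\theta_1-x_n$.
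\end{proof}

\end{document}
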